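# A SINGLE SQUARE ROOT FACTOR FOR ALL PARTITIONING TREES, WITH A WORST-CASE OPTIMAL LOGARITHMIC LOSS IN RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every $n\times n$ Hermitian positive definite matrix $A$ has a factorization $A=GG^*$, with $G$ square, such that across every bipartition of the indices the exact off-diagonal ranks of $G$ are at most $O(\log n)$ times those of $A$. Hence, up to this loss, one factor is recursively low-rank compressed on every tree on which $A$ is. The logarithm cannot be removed. For a family of real block tridiagonal matrices whose block size grows as a power of $n$, every factor, square or rectangular, loses $\Omega(\log n)$ on some bipartition. The construction for all bipartitions examines exponentially many sets. For a prescribed list of bipartitions, its cost is polynomial in exact arithmetic with square roots.

**Key words.** Compressed matrix, square root factorization, cut rank, partitioning tree, Gaussian sampling

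**AMS subject classifications.** 15A23, 15A03, 65F30

## 1. Introduction.

A Hermitian positive definite matrix $A$ of order $n$ has many factorizations

$$A=GG^*, \tag{1.1}$$

and each of them turns a standard Gaussian vector $y$ into a sample $Gy$ with covariance $A$. This freedom can be used to give $G$ the structure of $A$. Chen [2] showed that if $A$ is recursively low-rank compressed with rank $r$ on a partitioning tree, then so is a certain nontriangular factor. Triangular factors for the closely related HSS structure are computed in [6, 14], and a factor in product form for the HODLR structure is computed in [1].

In all these methods, the tree is chosen first and the factor depends on it. A matrix, however, may be compressible on many unrelated trees. A sparse matrix on a grid, for example, has an off-diagonal rank bounded by a multiple of the perimeter for every subdomain. This is an instance of graph-induced rank structure (see [3]). Sums, products, and inverses inherit all such structures at once. In this paper, we ask whether the square root does too. *Is there one factor $G$ that is compressible wherever $A$ is?* With such a factor, the same sample $Gy$ could be evaluated under different partitionings of the data.

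The familiar factors fail. The Cholesky factor in any ordering, and also the Hermitian square root, may turn an off-diagonal rank of one into $\lfloor n/2\rfloor$. We prove that a suitable factor loses only $O(\log n)$, on all bipartitions simultaneously, and that this order is optimal in the worst case. The upper bound requires no assumption on sparsity or conditioning. All ranks are exact; we do not study numerical ranks or rounding errors.

The closest results known to us that concern all cuts at once are the hierarchical decompositions of graphs originating with Räcke [9]; see [10, 15] for later developments. Our exchange step is a linear algebraic analogue of the way balanced partitions are improved in [9, 10]. Two further difficulties arise here. Off-diagonal ranks are not sums over edges, and the splitting that keeps them from growing may destroy positive definiteness. We handle the second difficulty with Haynsworth's bordering argument [5] and a form of Witt cancellation that keeps track of ranks. The latter uses the Cauchy–Binet formula as in the theory of linking systems [12].

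The lower bound borrows its recursive pattern from the diamond graphs of metric embedding [4], and its final count from minimal-span bases of linear codes [7]. It also uses the fact that changing a sign along a cycle may destroy definiteness, which is familiar from the study of graph covers [11].

Section 2 defines the cut rank and states the results. Section 3 outlines the construction, leaving two steps to Sections 4 and 5. Section 6 assembles the algorithm and proves the upper bound, and Section 7 bounds the cost. Sections 8 and 9 construct a hard matrix and prove the lower bound. Section 10 lists open questions.

## 2. Cut rank.

We write $M(X,Y)$ for a submatrix, $\mathbb C^X$ for the space of vectors supported in $X$, and $P_X$ for the coordinate projector onto $\mathbb C^X$. A *signature matrix* is a diagonal matrix with entries $\pm1$.

DEFINITION 2.1. *The* cut rank *of a square matrix $M$ at a set $S$ of indices is*

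$$\lambda_M(S)=\operatorname{rank}M(S,S^c)+\operatorname{rank}M(S^c,S).$$

*For a rectangular matrix, we attach each column to a row index and use the same formula, placing each column on the side of its index.*

This is a two-sided version of the cut rank of [8]. For square matrices, $\lambda_M(S)=\operatorname{rank}(P_SM-MP_S)$, and therefore

$$\lambda_{MN}\le\lambda_M+\lambda_N,\qquad \lambda_{M^{-1}}=\lambda_{M^*}=\lambda_M,\qquad \lambda_M(S\cap S')\le\lambda_M(S)+\lambda_M(S'). \tag{2.1}$$

Adding a diagonal matrix does not change the cut rank. By (2.1), every square factor in (1.1) has $\lambda_G\ge\lambda_A/2$.

The classical factors can be far from this bound. First, let $A=I+\mathbf 1\mathbf 1^T$, which is invariant under reordering and has $\lambda_A\le2$. Its Schur complements have the form $I+c\mathbf 1\mathbf 1^T$ with $c>0$, so its Cholesky factor is positive below the diagonal. The even rows and odd columns of the factor then form a block of rank $\lfloor n/2\rfloor$.

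Second, let $A=\operatorname{tridiag}(-1,2,-1)$ with $n=2m$, and let $p_k(t)$ be the leading principal minor of order $k$ of $A+tI$. For $i,j\le m$,

$$A^{1/2}(i,n+1-j)=-\frac1\pi\int_0^\infty p_{i-1}(t)\,p_{j-1}(t)\,\frac{t^{1/2}\,dt}{p_n(t)}.$$

This is the negative of a Gram matrix of independent polynomials. It has rank $m$, whereas the corresponding block of $A$ has rank one.

THEOREM 2.2. *Let $A$ be Hermitian positive definite of order $n\ge2$. There is an $n\times n$ matrix $G$, real if $A$ is real, such that $A=GG^*$ and*

$$\lambda_G(S)\le120\,\lambda_A(S)\log_2n\qquad\text{for every }S\subseteq\{1,\dots,n\}. \tag{2.2}$$

THEOREM 2.3. *Let $d\ge1$, $r=2^d$, and $n=(2\cdot6^d-1)r$. There is a real symmetric positive definite matrix $A$ of order $n$ and bandwidth $r$ with the following property. Whenever $A=GG^*$, where $G$ is complex and has any number of columns attached to the indices in any way, some set $S$ satisfies*

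$$\lambda_A(S)\le2r\qquad\text{and}\qquad\lambda_G(S)\ge(d/16-2)\,r.$$

Since $d>(\log_2n-1)/4$, the two bounds agree up to a constant.

In a *partitioning tree*, the root is the whole index set, and each nonleaf node is partitioned by its two or more children. A matrix $M$ has the compressed structure of [2] with rank $r$ exactly when $M(T,T^c)$ and $M(T^c,T)$ have rank at most $r$ for every node $T$. Indeed, the column spaces of $M(T,T^c)$ and $M(T^c,T)^*$ are contained in the spans of the nested bases, and they can themselves serve as such spans. We call the least such $r$ the *rank of $M$ on the tree*.

COROLLARY 2.4. *The factor in Theorem 2.2 has rank at most $240\,r\log_2n$ on every tree on which $A$ has rank $r$. For the matrix in Theorem 2.3 with $d>32$, every square factor has rank at least $(d/32-1)r$ on some binary tree with singleton leaves on which $A$ has rank at most $3r$.*

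*Proof.* The first statement is immediate. For the second, let the root have children $S$ and $S^c$, and bisect these recursively in the band ordering. Every node below the root is the intersection of an interval with $S$ or $S^c$. An interval has $\lambda_A\le4r$, so each node has $\lambda_A\le6r$ by (2.1). ∎

## 3. Constructing the factor in (1.1).

We build a partitioning tree from the root down. Each node $T$ carries a matrix $B_T$ indexed by $T$, not necessarily Hermitian, such that $H_T=B_T+B_T^*$ is nonsingular. At the root, $B_T=A/2$.

If $|T|\ge2$, we partition $T$ into children of size at most $|T|/2$, and we choose a block diagonal matrix $B_T'$ whose blocks are passed to the children. We require that $H_T'=B_T'+B_T'^*$ be nonsingular and that

$$\lambda_{B_T'}(X)\le\lambda_{B_T}(X)\qquad\text{for all }X\subseteq T. \tag{3.1}$$

We also require that for every $X\subset T$ with $|X|\le|T|/2$,

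$$K_T(X):=\{x\in\mathbb C^X: H_Tx=H_T'x\in\mathbb C^X\}\quad\text{has dimension at least }|X|-20\lambda_{B_T}(X). \tag{3.2}$$

Section 4 shows that these requirements can be met. The cut rank of a block diagonal matrix is the sum of those of its blocks, and at most $\log_2n$ levels contain nonleaf nodes. Hence, (3.1) gives

$$\sum_{T\text{ nonleaf}}\lambda_{B_T}(S\cap T)\le\lambda_A(S)\log_2n. \tag{3.3}$$

We next relate two consecutive levels. Because $H_T$ and $H_T'$ may have different inertias, they need not be congruent, and so we border them. Dropping the subscript $T$, write

$$H-H'=U\Sigma U^*,\qquad-\Sigma-U^*H'^{-1}U=C\Sigma'C^*,$$

where $U$ has full column rank, $C$ is square, and $\Sigma,\Sigma'$ are signature matrices. Define

$$M^{(1)}=\begin{bmatrix}I&U\Sigma\\0&I\end{bmatrix},\qquad M^{(2)}=\begin{bmatrix}I&0\\U^*H'^{-1}&C\end{bmatrix}.$$

Direct multiplication gives

$$\begin{bmatrix}H&\\&-\Sigma\end{bmatrix}=M^{(1)}\begin{bmatrix}H'&U\\U^*&-\Sigma\end{bmatrix}M^{(1)*},\qquad\begin{bmatrix}H'&U\\U^*&-\Sigma\end{bmatrix}=M^{(2)}\begin{bmatrix}H'&\\&\Sigma'\end{bmatrix}M^{(2)*}. \tag{3.4}$$

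These identities play the role that the Riccati equation plays in [2].

The border of each node is indexed by new *auxiliary indices*. Pad each $M^{(1)}$ and $M^{(2)}$ with the identity on all other original and auxiliary indices, and apply (3.4) at every nonleaf node, parents before children. The leaves carry nonzero real scalars, which a final diagonal scaling turns into $\pm1$. We obtain

$$A\oplus J_0=MJM^*,\qquad M=M_1M_2\cdots M_p, \tag{3.5}$$

with signature matrices $J_0$ and $J$.

Write $M_i=D_i+E_i$, where $D_i=I$ for the factors from (3.4), and $D_p=M_p$ for the final scaling. For a set $Y$ of original and auxiliary indices, let

$$w(Y)=\sum_{i=1}^p\ \min_{Y'\in\{Y,Y^c\}}\big[\operatorname{rank}E_i(Y',:)+\operatorname{rank}E_i(:,Y')\big]. \tag{3.6}$$

LEMMA 3.1. *Every $S\subseteq\{1,\dots,n\}$ can be extended by auxiliary indices to a set $Y$ with $w(Y)\le40\,\lambda_A(S)\log_2n$.*

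*Proof.* If $|S\cap T|\le|T|/2$, put $X=S\cap T$ and place the auxiliary indices of $T$ outside $Y$. Otherwise, put $X=T\setminus S$ and place them in $Y$. For the two factors of $T$, take $Y'$ to be the side opposite to these auxiliary indices. Their contribution to (3.6) is at most

$$\operatorname{rank}U(X,:)+\operatorname{rank}(U^*H'^{-1})(:,X).$$

For $x\in K_T(X)$ we have $U\Sigma U^*x=0$, and hence $U^*x=0$. Thus $U^*$ vanishes on $K_T(X)$, and $U^*H'^{-1}$ vanishes on $H'K_T(X)$. Both are subspaces of $\mathbb C^X$ of codimension at most $20\lambda_{B_T}(S\cap T)$. Summing and using (3.3) proves the claim. ∎

It remains to remove the auxiliary indices from (3.5), which is done in Section 5.

## 4. Satisfying (3.1) and (3.2).

We replace matrices by their graphs. Let $V=\mathbb C^T\times\mathbb C^T$ and $\pi_X(x,y)=(P_Xx,P_Xy)$. For a subspace $L\subseteq V$, define

$$L_X=L\cap\pi_XV,\qquad\lambda_L(X)=\dim L-\dim L_X-\dim L_{X^c}=\dim\pi_XL-\dim L_X.$$

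If $L=\{(x,Bx)\}$ is the graph of $B$, then $\lambda_L=\lambda_B$. We use the standard subspace metric

$$\operatorname{dist}(L,N)=\dim L+\dim N-2\dim(L\cap N).$$

A subspace $N$ *splits* over a partition $T_1,\dots,T_m$ of $T$ if $N=\bigoplus_jN_{T_j}$. One such subspace is the associated graded space

$$\operatorname{gr}L=\bigoplus_{j=1}^m\pi_{T_j}\big(L_{T_1\cup\dots\cup T_j}\big).$$

LEMMA 4.1. *The map* gr *preserves dimensions and inclusions, fixes split subspaces, and does not increase distances. Moreover, $\operatorname{gr}(L_X)\subseteq(\operatorname{gr}L)_X$. If $N$ is spanned by coordinate vectors of $V$, then $\lambda_{\operatorname{gr}L}$, $\lambda_{L\cap N}$, and $\lambda_{L+N}$ are all at most $\lambda_L$.*

*Proof.* The kernel of $\pi_{T_j}$ on $L_{T_1\cup\dots\cup T_j}$ is $L_{T_1\cup\dots\cup T_{j-1}}$, so the dimensions telescope. The statements about inclusions and split subspaces follow from the definition. Since $\operatorname{gr}(L\cap L')\subseteq\operatorname{gr}L\cap\operatorname{gr}L'$, distances do not increase. Since $\dim(\operatorname{gr}L)_X\ge\dim L_X$, and likewise for $X^c$, we have $\lambda_{\operatorname{gr}L}\le\lambda_L$.

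Finally, $\lambda_L(X)$ is the dimension of $L/(L_X+L_{X^c})$. Because $N$ is invariant under $\pi_X$, the corresponding quotient of $L\cap N$ injects into this space, and this space maps onto the corresponding quotient of $L+N$. ∎

The next lemma selects the partition. Call a partition *balanced* if all its parts have size at most $|T|/2$.

LEMMA 4.2. *Let $|T|\ge2$. For every subspace $L$, there is a subspace $N$ that splits over a balanced partition and satisfies*

$$\operatorname{dist}(L_X,N_X)\le\lambda_L(X)\qquad\text{whenever }|X|\le|T|/2. \tag{4.1}$$

*Proof.* Start with $N=\{0\}$ and the partition into singletons. If some $X$ violates (4.1), replace $N$ by

$$N'=\pi_XL\oplus\pi_{X^c}N. \tag{4.2}$$

This subspace splits over the balanced partition consisting of $X$ and the nonempty sets $T_j\setminus X$. We have

$$\dim N'=\dim L_X+\lambda_L(X)+\dim N-\dim N_X.$$

Furthermore, $L\cap N'$ contains $L_X+(L\cap N)$, whose dimension is $\dim L_X+\dim(L\cap N)-\dim(L_X\cap N_X)$. Therefore,

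$$\operatorname{dist}(L,N')-\operatorname{dist}(L,N)\le\lambda_L(X)-\operatorname{dist}(L_X,N_X)<0.$$

The process stops after at most $\dim L$ replacements. ∎

THEOREM 4.3. *Let $B$ be indexed by $T$, where $|T|\ge2$, and let $H=B+B^*$ be nonsingular. There is a matrix $B'$, block diagonal over a balanced partition, such that $H'=B'+B'^*$ is nonsingular and* (3.1) *and* (3.2) *hold.*

*Proof.* Let $L$ be the graph of $B$. Take $N$ and the partition from Lemma 4.2, and put $L'=\operatorname{gr}L$.

We first turn $L'$ into a graph. Let

$$\mathcal D=\{x:(x,y)\in L'\text{ for some }y\},\qquad\mathcal M=\{y:(0,y)\in L'\}.$$

Choose $Z_1\subseteq T$ with $\mathcal D\oplus\mathbb C^{Z_1}=\mathbb C^T$. Choose $Z_2\subseteq T$ such that $P_{Z_2}$ maps $\mathcal M$ bijectively onto $\mathbb C^{Z_2}$. Then

$$\{(x,y)\in L':P_{Z_2}y=0\}+\{(x,0):x\in\mathbb C^{Z_1}\}$$

is the graph of a matrix $B_0$. By Lemma 4.1, $\lambda_{B_0}\le\lambda_{L'}\le\lambda_B$. In particular, $\lambda_{B_0}(T_j)=0$ for every part, so $B_0$ is block diagonal.

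Let $H_0=B_0+B_0^*$. Choose $Z_3$ such that $P_{Z_3}$ maps $\ker H_0$ bijectively onto $\mathbb C^{Z_3}$, and set

$$B'=B_0+\tfrac12P_{Z_3}.$$

Then (3.1) holds. If $H'x=0$, then $P_{Z_3}x=-H_0x$ is orthogonal to $\ker H_0$, which forces $P_{Z_3}x=0$. Hence $x\in\ker H_0$, and so $x=0$. Thus $H'$ is nonsingular.

To prove (3.2), fix $X$ with $|X|\le|T|/2$ and write $\lambda=\lambda_B(X)$. The subspace $N_X$ splits, so (4.1) and Lemma 4.1 give $\operatorname{dist}(\operatorname{gr}(L_X),N_X)\le\lambda$. Thus $L_X$ and $\operatorname{gr}(L_X)$, which have equal dimensions, are within distance $2\lambda$. Since $\operatorname{gr}(L_X)\subseteq L'$,

$$\dim(L_X\cap L')\ge\dim L_X-\lambda\ge|X|-2\lambda. \tag{4.3}$$

The subspaces $L_X\cap L'$ and $\{0\}\times P_X\mathcal M$ of $\pi_XL'$ intersect trivially, because $L$ is a graph. Also,

$$\dim\pi_XL'=\dim L'-\dim L'_{X^c}\le\dim L-\dim L_{X^c}=\dim L_X+\lambda.$$

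With (4.3), this yields $|Z_2\cap X|\le\dim P_X\mathcal M\le2\lambda$. Every $(x,y)\in L_X\cap L'$ with $P_{Z_2}y=0$ lies in the graph of $B_0$. Hence the condition $Bx=B_0x\in\mathbb C^X$ has codimension at most $4\lambda$ in $\mathbb C^X$.

In particular, $\operatorname{rank}(B-B_0)(X,X)\le4\lambda$. The blocks $B(X,X^c)$ and $B_0(X,X^c)$ each have rank at most $\lambda$, so the condition $B^*x=B_0^*x\in\mathbb C^X$ has codimension at most $6\lambda$. Therefore,

$$K_0=\{x\in\mathbb C^X:Hx=H_0x\in\mathbb C^X\}$$

has codimension at most $10\lambda$.

Because $H$ is nonsingular, the subspace $H_0K_0=HK_0$ of $\mathbb C^X$ has the same dimension as $K_0$. It is orthogonal to $P_X\ker H_0$. Hence $|Z_3\cap X|\le\dim P_X\ker H_0\le10\lambda$. The vectors of $K_0$ that vanish on $Z_3$ belong to $K_T(X)$, which proves (3.2). ∎

## 5. Removing the auxiliary indices.

The signatures $I\oplus J_0$ and $J$ in (3.5) have the same number of negative entries, but in different positions. We must match these positions by a permutation of small cut rank. The product form of $M$ supplies one.

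LEMMA 5.1. *If $M(P,Q)$ is square and nonsingular, there is a bijection $\varphi:P\to Q$ such that every set $Y$ separates at most $w(Y)$ of the pairs $(k,\varphi(k))$.*

*Proof.* By the Cauchy–Binet formula, there are sets $P=Q_0,Q_1,\dots,Q_p=Q$ such that every $M_i(Q_{i-1},Q_i)$ is nonsingular. Apply the formula again to

$$M_i(Q_{i-1},Q_i)=\begin{bmatrix}E_i(Q_{i-1},Q_i)&I\end{bmatrix}\begin{bmatrix}I\\D_i(Q_{i-1},Q_i)\end{bmatrix}.$$

We obtain $R\subseteq Q_{i-1}$ and $R'\subseteq Q_i$ such that both $E_i(R,R')$ and $D_i(Q_{i-1}\setminus R,Q_i\setminus R')$ are nonsingular, possibly empty. Since $D_i$ is diagonal, $Q_{i-1}\setminus R=Q_i\setminus R'$. Let $\varphi_i$ be the identity on this set and any bijection from $R$ to $R'$.

Let $Y'$ be either $Y$ or $Y^c$. Every pair of $\varphi_i$ separated by $Y$ has one end in $Y'$. The number of such pairs is therefore at most

$$|R\cap Y'|+|R'\cap Y'|\le\operatorname{rank}E_i(Y',:)+\operatorname{rank}E_i(:,Y').$$

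Take $\varphi=\varphi_p\circ\dots\circ\varphi_1$. A pair of $\varphi$ is separated only if one of its $p$ steps is, and distinct pairs use distinct steps. ∎

THEOREM 5.2. *Given* (3.5)*, there is an $n\times n$ matrix $G$ with $A=GG^*$ such that $\lambda_G(Y\cap\{1,\dots,n\})\le3w(Y)$ for every $Y$.*

*Proof.* Let $P^\pm$ and $Q^\pm$ be the positions of the entries $\pm1$ in $I\oplus J_0$ and in $J$, respectively. Because $A$ is positive definite, every nonzero $z$ supported in $P^\pm$ satisfies $\pm(M^*z)^*J(M^*z)>0$. Hence $M^*z$ does not vanish on $Q^\pm$. Both matrices $M(P^\pm,Q^\pm)$ thus have full row rank. Counting rows and columns shows that both are square.

Apply Lemma 5.1 to each of them. The two bijections define a permutation matrix $\Pi$ with $J=\Pi(I\oplus J_0)\Pi^*$ and $\lambda_\Pi\le2w$. By (2.1) and (3.6), $\lambda_M\le w$. Therefore, $F=M\Pi$ satisfies

$$A\oplus J_0=F(I\oplus J_0)F^*,\qquad\lambda_F\le3w. \tag{5.1}$$

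Partition $F$ into blocks $F_{11},F_{12},F_{21},F_{22}$ according to original and auxiliary indices. Choose a signature matrix $\Theta$ such that $F_{22}-\Theta$ is nonsingular. To do so, run Gaussian elimination and choose each sign so that the current pivot is nonzero. Put

$$Z=-F_{12}(F_{22}-\Theta)^{-1},\qquad G=F_{11}+ZF_{21}. \tag{5.2}$$

Then $[I\ \ Z]\,F=[G\ \ Z\Theta]$. Multiplying the identity in (5.1) by $[I\ \ Z]$ on the left and by its adjoint on the right gives

$$A+ZJ_0Z^*=GG^*+Z\Theta J_0\Theta Z^*.$$

Since $\Theta J_0\Theta=J_0$, we have $A=GG^*$.

Finally, $G$ is a nonsingular Schur complement in $F-(0\oplus\Theta)$. Hence $G^{-1}$ is a principal submatrix of $(F-(0\oplus\Theta))^{-1}$, and (2.1) gives the bound on $\lambda_G$. ∎

## 6. Formal algorithm.

Algorithm 1 collects the steps. Its input includes a family $\mathcal F$ of sets on which (2.2) is to hold.

**Algorithm 1** One factor of $A$ for all sets in $\mathcal F$

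1. Set $B_T=A/2$ at the root.
2. For each node $T$ with $|T|\ge2$, parents before children:
   - For each $S\in\mathcal F$, take as a test set $S\cap T$ if its size is at most $|T|/2$, and $T\setminus S$ otherwise.
   - Starting from $N=\{0\}$, apply (4.2) until (4.1) holds on all test sets.
   - Form $B_T'$ as in Theorem 4.3, and pass its blocks to the children.
   - Form the two factors in (3.4).
3. Scale the leaves to obtain (3.5).
4. Compute $\Pi$ as in Section 5, and return $G$ from (5.2).

*Proof of Theorem 2.2.* Let $\mathcal F$ contain all sets. Theorem 4.3 justifies the recursion, and Theorem 5.2 produces a factor $G$ that does not depend on $S$. For any $S$, the extension $Y$ in Lemma 3.1 gives

$$\lambda_G(S)\le3w(Y)\le120\,\lambda_A(S)\log_2n.$$

If $A$ is real, every step can be carried out over the reals. ∎

## 7. Cost analysis.

We count exact real arithmetic operations, comparisons, and square roots.

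THEOREM 7.1. *For an explicitly listed nonempty family $\mathcal F$, Algorithm 1 returns a factor satisfying the inequality in* (2.2) *for all $S\in\mathcal F$. Its operation count is polynomial in $n$ and $|\mathcal F|$.*

*Proof.* The proofs of (3.1) and of the nonsingularity of $H'$ do not use (4.1). The proof of (3.2) for a set $X$ uses (4.1) only for that set. Lemma 3.1 needs only the test sets, so the bound holds on $\mathcal F$.

A node $T$ needs at most $|T|$ replacements, and each test costs $O(|T|^3)$. The total cost of testing is thus $O(|\mathcal F|n^4)$. The matrices $U$ and $C$ are obtained by symmetric elimination and square roots. There are fewer than $2n$ factors $M_i$, each of order at most $n(1+\log_2n)$.

Each use of the Cauchy–Binet formula in Lemma 5.1 starts from a nonsingular product $XY$ and asks for a set $R$ with both $X(:,R)$ and $Y(R,:)$ nonsingular. This is a linear matroid intersection problem, which is solved with polynomially many rank computations [13, Chapter 41]. There are $O(n)$ such problems. ∎

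A tree has fewer than $2n$ nodes. Hence, any list of trees can be served at polynomial cost, and the rank bound does not depend on the length of the list.

## 8. Generation of a hard matrix.

We now construct the matrix of Theorem 2.3. It is positive definite, but at each of $d$ length scales, certain sign changes create many negative eigenvalues.

Let $h_j=2\cdot6^j$. For $\sigma\in\{0,1\}^j$, we define a tridiagonal matrix $R_\sigma$ indexed by $0<t<h_j$, with all entries next to the diagonal equal to $-1$. For $j=0$, it is $[1]$.

For $\sigma=(\sigma',\sigma_j)$, place a copy of $R_{\sigma'}$ on each of the six intervals $ah_{j-1}<t<(a+1)h_{j-1}$, $a=0,\dots,5$. Let $e$ be the first diagonal entry of $R_{\sigma'}^{-1}$ plus the last one. Let $c=1/\det R_{\sigma'}$, which is the upper right entry of $R_{\sigma'}^{-1}$. At the five positions $t=ah_{j-1}$, put the diagonal entries $e+c\alpha_a$, where

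$$\alpha=(2,2,2,2,\tfrac78)\ \text{ if }\sigma_j=0,\qquad\alpha=(\tfrac78,2,2,2,2)\ \text{ if }\sigma_j=1.$$

Eliminating the six copies leaves the Schur complement

$$c\cdot\operatorname{tridiag}(-1,\alpha,-1). \tag{8.1}$$

Starting from the appropriate end, its pivots are $c$ times $2,\frac32,\frac43,\frac54,\frac3{40}$. By induction, $c>0$ and every $R_\sigma$ is positive definite. In contrast, for $\alpha=(\frac78,2,2,2,\frac78)$ the entries of (8.1) sum to $-c/4$, so that matrix has a negative eigenvalue.

Let $\chi_\sigma(b)=2^{-d/2}(-1)^{\sigma\cdot b}$, for $b\in\{0,1\}^d$, be the orthonormal Walsh vectors. Define

$$A=A_d=\sum_{\sigma\in\{0,1\}^d}R_\sigma\otimes\chi_\sigma\chi_\sigma^T.$$

This matrix is positive definite and is indexed by pairs $(t,b)$. It is block tridiagonal with off-diagonal blocks $-I$ of order $r=2^d$. We call the entry joining $(t,b)$ and $(t+1,b)$ a *bond*.

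The entry $R_\sigma(t,t)$ can depend on $\sigma_i$ only if $t\equiv0$ or $\pm h_{i-1}\pmod{h_i}$. Summing over $\sigma_i$ shows that

$$A\big((t,b),(t,b')\big)=0\quad\text{if }b_i\ne b_i'\text{ and }t\not\equiv0,\pm h_{i-1}\pmod{h_i}. \tag{8.2}$$

DEFINITION 8.1. *An* offset *of level $j$ is a function $o(b)=\sum_{i=j+1}^df_i(b_i)h_{i-1}$, where each pair $(f_i(0),f_i(1))$ is one of $(0,0)$, $(2,2)$, $(3,3)$, and $(1,4)$. It defines a* window *$W$ and its two* sides *$W^-$ and $W^+$:*

$$W^-=\{(t,b):t\le o(b)\},\quad W=\{(t,b):o(b)<t<o(b)+h_j\},\quad W^+=\{(t,b):t\ge o(b)+h_j\}.$$

*For $j\ge1$, the four choices of $f_j$ give subwindows $W^{00},W^{22},W^{33},W^{14}$ of level $j-1$.*

The window of level $d$ is the whole index set.

LEMMA 8.2. *Let $S$ be $W^-$ or $W^-\cup W$ for a window $W$. The nonzero entries of $A(S,S^c)$ are bonds, at most one for each $b$. Hence $\lambda_A(S)\le2r$. If $x$ and $Ax$ both vanish on $S$, or both vanish on $S^c$, then $x$ vanishes at both ends of these bonds.*

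*Proof.* We have $S=\{t\le o(b)+s\}$ for a constant $0\le s<h_j$. Suppose that $S$ separates $(t,b)$ from $(t,b')$, and let $i$ be the largest index with $f_i(b_i)\ne f_i(b_i')$. Then $b_i\ne b_i'$, and the two values are $1$ and $4$. Both thresholds $o(b)+s$ and $o(b')+s$ lie in $[u+h_{i-1},u+5h_{i-1})$ for the same multiple $u$ of $h_i$. Hence $u+h_{i-1}<t<u+5h_{i-1}$, and the entry vanishes by (8.2).

For the last statement, consider the end of a crossing bond on the side where $x$ vanishes. There, $Ax$ equals minus the value of $x$ at the other end. ∎

## 9. Lower bound.

Fix a factorization $A=GG^*$ of the matrix in Section 8. We regard each entry of $G^*x$ as located at the index to which its column is attached. A diagonal matrix on the indices then also acts on $G^*x$.

The *footprint* of a vector $x$ is the set of indices at which at least one of $x$, $Ax$, and $G^*x$ is nonzero. For a set $Y$ of indices, put

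$$\Omega_Y=P_YA-GP_YG^*.$$

The number $x^*\Omega_Yx'$ is a sum of one term for each index of $Y$, and a term vanishes unless its index lies in both footprints. Moreover, $\Omega_Y+\Omega_{Y^c}=0$.

A vector *straddles* a window if its footprint meets both sides. A *chain* $\mathcal W=(W_1,\dots,W_m)$ of level $j$ is a list of windows of level $j$ whose offsets satisfy $o_i+h_j\le o_{i+1}$ pointwise. Let $q(\mathcal W)$ be the codimension of the span of all vectors that straddle no window of $\mathcal W$. A chain of level $j\ge1$ has two refinements,

$$\mathcal W'=(W_1^{22},W_1^{33},\dots,W_m^{22},W_m^{33}),\qquad\mathcal W''=(W_1^{00},W_1^{14},\dots,W_m^{00},W_m^{14}),$$

which are chains of level $j-1$.

LEMMA 9.1. *$q(\mathcal W')+q(\mathcal W'')\ge mr/2$.*

*Proof.* We alter some bonds of $A$ and count the negative eigenvalues in two ways.

Write $h=h_{j-1}$, $Q=\{(t,b):b_j=1\}$, and $Q'=Q\cap\bigcup_iW_i^{22}$. For $|\omega|=1$, let $\Phi$ be the diagonal matrix equal to $\omega$ on $Q'$ and to $1$ elsewhere. By (8.2) and Lemma 8.2, $\Phi A\Phi^*$ differs from $A$ only on bonds at the left and right ends of the windows $W_i^{22}$. Let $A_\omega$ be the Hermitian matrix that agrees with $\Phi A\Phi^*$ on the bonds at the right ends and with $A$ elsewhere.

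*The matrix $A_{-1}$ has at least $mr/2$ negative eigenvalues.* The principal submatrix of $A$ on $\bigcup_iW_i$ is a direct sum of $m2^{d-j}$ copies of $A_j$, one for each $i$ and each $(b_{j+1},\dots,b_d)$. In $A_{-1}$, the off-diagonal block of each copy between positions $3h-1$ and $3h$ is multiplied by $\operatorname{diag}((-1)^{b_j})$. This diagonal matrix flips the bit $\sigma_j$ of a Walsh vector.

Hence, for each $\sigma'\in\{0,1\}^{j-1}$, the vectors $e_t\otimes\chi_{(\sigma',1)}$ with $t<3h$ and $e_t\otimes\chi_{(\sigma',0)}$ with $t\ge3h$ span an invariant subspace of the altered copy. On this subspace, the Schur complement (8.1) has $\alpha=(\frac78,2,2,2,\frac78)$, so there is a negative eigenvalue. The subspaces are mutually orthogonal, and there are $m2^{d-j}2^{j-1}=mr/2$ of them.

*For all but finitely many $\omega$, the matrix $A_\omega$ has at most $q(\mathcal W')+q(\mathcal W'')$ negative eigenvalues.* Define

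$$\mathcal I_i=\{o_i+2h<t<o_i+4h\}\quad(1\le i\le m),\qquad\mathcal O_i=\{o_i+3h<t<o_{i+1}+3h\}\quad(0\le i\le m),$$

where the offsets are evaluated at $b$, and $o_0=-\infty$, $o_{m+1}=+\infty$. If a vector straddles no window of $\mathcal W'$, its footprint lies in one of these regions. Indeed, take the last window, if any, whose left side the footprint misses. The footprint then misses the right side of the next window, if any.

We can therefore choose $n-q(\mathcal W')$ independent vectors and assign each to a region containing its footprint. Collect those assigned to the $\mathcal O_i$ in a matrix $X_O$ and those assigned to the $\mathcal I_i$ in a matrix $X_I$, grouped by region.

By Lemma 8.2, the columns of $X_O$ vanish at both ends of all bonds at the right ends of the $W_i^{22}$. The columns of $X_I$ do so at the left ends. Hence

$$A_\omega X_O=AX_O,\qquad A_\omega\Phi X_I=\Phi AX_I.$$

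With $X_\omega=[X_O\ \ \Phi X_I]$ and $Y_\omega=[G^*X_O\ \ \Phi G^*X_I]$, it follows that

$$X_\omega^*A_\omega X_\omega=Y_\omega^*Y_\omega+\begin{bmatrix}0&\Gamma\\\Gamma^*&0\end{bmatrix},\qquad\Gamma=(\omega-1)X_O^*\Omega_{Q'}X_I. \tag{9.1}$$

To bound the rank of $\Gamma$, let $\Delta=X_O^*\Omega_QX_I$. Its block $\Delta_{li}$, corresponding to $\mathcal O_l$ and $\mathcal I_i$, vanishes unless $l\in\{i-1,i\}$. Since $\mathcal O_{i-1}\cap\mathcal I_i=W_i^{22}$ and $\mathcal O_i\cap\mathcal I_i=W_i^{33}$, the only possibly nonzero blocks of $\Gamma$ are $(\omega-1)\Delta_{i-1,i}$. Deleting the last block row of $\Delta$ leaves a block triangular matrix with diagonal blocks $\Delta_{i-1,i}$. Thus $\operatorname{rank}\Gamma\le\operatorname{rank}\Delta$.

The second refinement enters through the inclusions

$$\mathcal I_i\cap Q\subseteq(W_i^{14})^-,\qquad\mathcal I_i\setminus Q\subseteq(W_i^{14})^+.$$

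Let $x'$ be a column of $X_I$ assigned to $\mathcal I_i$, and let $x$ straddle no window of $\mathcal W''$. The footprint of $x$ misses $\mathcal I_i\cap Q$ or $\mathcal I_i\setminus Q$. Since $\Omega_Q=-\Omega_{Q^c}$, in either case $x^*\Omega_Qx'=0$. Therefore,

$$\operatorname{rank}\Gamma\le\operatorname{rank}(\Omega_QX_I)\le q(\mathcal W'').$$

By (9.1), $X_\omega^*A_\omega X_\omega$ has at most $q(\mathcal W'')$ negative eigenvalues. The entries of $X_\omega$ are polynomials in $\omega$, and its columns are independent at $\omega=1$. Its range thus has codimension $q(\mathcal W')$ for all but finitely many $\omega$, which proves the second claim.

Finally, choose such an $\omega$ close enough to $-1$ that $A_\omega$ still has at least $mr/2$ negative eigenvalues. ∎

*Proof of Theorem 2.3.* Let $\mathcal W_d$ consist of the window of level $d$. For $j=d,\dots,1$, let $\mathcal W_{j-1}$ be a refinement of $\mathcal W_j$ with the larger value of $q$. Then $\mathcal W_j$ has $2^{d-j}$ windows, and Lemma 9.1 gives

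$$q(\mathcal W_j)\ge2^{d-j}r/8\qquad(0\le j<d). \tag{9.2}$$

Let $\mathcal E(S)$ be the space of vectors with footprint in $S$. Its dimension is at least $|S|-\operatorname{rank}A(S^c,S)-\operatorname{rank}G(S,S^c)$. The $2^d$ sets $S=W^-$, $W\in\mathcal W_0$, are nested. Hence the spaces $\mathcal E(S)$ form one flag, and the spaces $\mathcal E(S^c)$ form another.

Any two flags of a finite-dimensional space admit a common adapted basis, that is, a basis of the whole space such that each member of either flag is spanned by a subset of it. Fix such a basis. The number $s(S)$ of basis vectors whose footprints meet both $S$ and $S^c$ satisfies

$$s(S)=n-\dim\mathcal E(S)-\dim\mathcal E(S^c)\le\lambda_A(S)+\lambda_G(S). \tag{9.3}$$

By the definition of $q$, at least $q(\mathcal W_j)$ basis vectors straddle a window of $\mathcal W_j$. Such a vector is counted in $s(W^-)$ for all $2^j$ windows $W\in\mathcal W_0$ inside the straddled window. For each basis vector, use the highest level $j$ at which it straddles, and note that $2^j\ge\frac12\sum_{i=0}^j2^i$. By (9.2),

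$$\sum_{W\in\mathcal W_0}s(W^-)\ge\frac12\sum_{j=0}^{d-1}2^jq(\mathcal W_j)\ge2^d\cdot\frac{dr}{16}.$$

Thus some $S=W^-$ has $s(S)\ge dr/16$. Lemma 8.2 gives $\lambda_A(S)\le2r$, and (9.3) gives $\lambda_G(S)\ge(d/16-2)r$. ∎

## 10. Concluding remarks.

On one tree, a positive definite matrix has a factor of the same rank [2]. On all trees at once, the worst-case loss is $\Theta(\log n)$, and allowing more columns in the factor does not change this order.

Three questions remain. First, the lower bound uses ranks that grow as a power of $n$. It rules out a bound $\lambda_G\le f(\lambda_A)$ with $f(r)=o(r\log r)$, but we do not know whether any $f$ independent of $n$ suffices. Second, we do not know whether a factor satisfying (2.2) on all sets can be found in polynomial time. Third, our constants are not optimized, and the construction relies on exact rank decisions. A stable version for numerical ranks would be needed before it could be applied to kernel matrices.
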